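\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\epsilon}
\newcommand{\ba}{{\bm{a}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\interior}{int}

\begin{document}

\title{Galerkin approximations of optimal order to the space of convex bodies
in nondegenerate V-representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $N$ directions with covering radius $\delta$ in the unit sphere of $\R^d$,
Rieger constructed a convex parameter domain whose interior points represent
polytopes with $N$ distinct vertices, and whose polytopes approximate every convex
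body $K$ up to $2\delta\|K\|$.
We construct such a domain with error $d\delta^2\|K\|$, and a polyhedral one with
error $2d\delta^2\|K\|$, without any regularity assumption on $K$.
This improves the rate from $N^{-1/(d-1)}$ to the optimal $N^{-2/(d-1)}$ in every
dimension.
The vertices are explicit nonlinear functions of the parameters.
We show that Rieger's spaces are exactly of first order, and that in the plane no
nondegenerate linear parameterization over a convex domain improves on his exponent.
The new spaces yield convergent discretizations of global optimization problems.
\end{abstract}

\section{Introduction}

Many classical variational problems, such as Newton's problem of minimal resistance
and the Blaschke--Lebesgue problem, have a convex body as their unknown.
To treat them numerically one needs a finite-dimensional family of bodies that
approximates all competitors well and has a tractable set of admissible parameters.
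Existing schemes use spectral expansions of the support function \cite{Antunes},
finite differences \cite{Bogosel} or sublinear neural networks \cite{Martinet}.

Polytopes are natural candidates, but their representations tend to degenerate:
a half-space stops contributing a facet, or a point stops being a vertex.
Rieger removed this difficulty by prescribing facet normals in \cite{Rieger:H} and
vertex normals in \cite{Rieger:V}.
In the latter paper the parameters are the points $x_1,\ldots,x_N$ themselves.
They range over a polyhedral cone, in the interior of which they are distinct vertices.
Every convex body $K\subset\R^d$ contains one of the resulting polytopes within
Hausdorff distance $2\delta\|K\|$, where $\delta$ is the covering radius of the normals.
For well-distributed normals this is of order $N^{-1/(d-1)}$.

When nothing is required of the parameter set, the best order is $N^{-2/(d-1)}$,
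by the theorems of Dudley \cite{Dudley} and Bronshtein and Ivanov \cite{BI}.
Their idea is to sample boundary points and normals simultaneously;
see \cite{Kamenev} for a version with a fixed net of directions and \cite{NNR}
for a refinement with good dependence on $d$.
These results treat one body at a time and do not provide a convex domain of
nondegenerate representations.

\medskip

The aim of this paper is to obtain the optimal order on such a domain.
We prescribe the direction of the sum of each vertex and a suitably scaled normal
at that vertex.
In the right coordinates the admissible configurations form a convex set with
nondegenerate interior, and our main result, Theorem \ref{thm:main}, replaces
\[2\delta\|K\|\qquad\text{by}\qquad d\delta^2\|K\|\]
for every nonempty compact convex $K$ and every set of directions.
At the cost of a factor $2$ the domain can be taken to be a polyhedron with
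polynomially many inequalities.

Besides the sampling idea of \cite{BI,Dudley}, the construction draws on convex analysis.
Our coordinates amount to Minty's parameterization \cite{Minty} of the subdifferential
of half the squared gauge.
Their convexity is a discrete, homogeneous counterpart of Moreau's theorem that
proximal maps form a convex set \cite{Moreau}, which underlies the proximal average
\cite{BGLW}, and our inequalities are related to the interpolation conditions in
\cite{THG,Luner}.

There is a price.
We use $d(d+3)/2$ additional parameters for an affine frame, representations are unique
only within a fixed frame, and the vertices depend nonlinearly on the parameters.
Two lower bounds explain why we leave the linear setting.
The spaces from \cite{Rieger:V} are no better than first order in any dimension
(Theorem \ref{thm:flat}).
In the plane, \emph{every} convex set of nondegenerate vertex configurations has
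worst-case error at least $N^{-1-o(1)}$ (Theorem \ref{thm:barrier}), whereas our spaces
achieve $N^{-2}$.
We do not know whether the analog of this last statement holds for $d\ge3$.

\medskip

Section \ref{sec:background} fixes notation and defines the spaces.
Section \ref{sec:domain} shows that the parameter domain is convex with nondegenerate
interior, and Section \ref{sec:linear} replaces its constraints by linear ones.
Section \ref{sec:projectors} constructs projectors, from which
Section \ref{sec:approximation} derives the main theorem.
Section \ref{sec:lower} contains the lower bounds, and
Section \ref{sec:optimization} the application to optimization.

\section{Background and definitions}
\label{sec:background}

Let $d\ge2$, let $\B$ be the closed unit ball, and let $\mc{K}^d$ be the space of
nonempty compact convex subsets of $\R^d$ with the Hausdorff distance $\dist_H$.
For $K\in\mc{K}^d$ we write
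\[\|K\|:=\max_{x\in K}\|x\|,\quad \sigma(K,u):=\max_{x\in K}u^Tx,\quad
K^\circ:=\{y:\sigma(K,y)\le1\}.\]
We use freely that $\dist_H(K,L)=\max_{\|u\|=1}|\sigma(K,u)-\sigma(L,u)|$, and that
bounded sequences in $\mc{K}^d$ have convergent subsequences (Blaschke's theorem),
see \cite[Section 1.8]{Schneider}.
John's theorem \cite{John} states that for every full-dimensional $K\in\mc{K}^d$ there
are a point $c$ and an ellipsoid $E$ centered at $0$ with $E\subset K-c\subset dE$.
If $K=-K$, one can take $c=0$.

For $\bm{x}=(x_1,\ldots,x_N)\in\R^{d\times N}$ we put $\{\bm{x}\}:=\{x_1,\ldots,x_N\}$.
We call $\bm{x}$ \emph{nondegenerate} if the $x_i$ are pairwise distinct vertices of
$\co\{\bm{x}\}$.
We fix $N\ge2$ pairwise distinct unit vectors $\ba=(a_1,\ldots,a_N)$ and set
\[\delta_\ba:=\max_{u\in S^{d-1}}\min_i\|u-a_i\|,\qquad
\eps_\ba:=\tfrac{d+1}{2}\delta_\ba^2.\]
The symbols $c_d$ and $C_d$ denote positive constants depending only on $d$.

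\subsection{Prescribed vertex normals}

The cone, the polytope space and the projector of \cite{Rieger:V} are
\begin{align*}
&\mc{C}^\flat_\ba:=\{\bm{x}:a_i^Tx_j\le a_i^Tx_i\ \text{for all}\ i,j\},\qquad
\mc{P}^\flat_\ba:=\{\co\{\bm{x}\}:\bm{x}\in\mc{C}^\flat_\ba\},\\
&\Pi^\flat_\ba(K):=\{\co\{\bm{x}\}:x_i\in K,\ a_i^Tx_i=\sigma(K,a_i)\ \text{for all}\ i\}.
\end{align*}
It is shown there that all points of $\interior\mc{C}^\flat_\ba$ are nondegenerate and that
\begin{equation}\label{old}
\dist_H(K,P)\le2\delta_\ba\|K\|\quad\text{for all}\ K\in\mc{K}^d,\ P\in\Pi^\flat_\ba(K).
\end{equation}

\subsection{Prescribed directions of vertex plus normal}

We call $(x,y)\in L\times L^\circ$ a \emph{contact pair} of $L\in\mc{K}^d$ if $x^Ty=1$.
Then $y$ is an outer normal of $L$ at $x$.
For $a\in S^{d-1}$ and $\|b\|<1$ let
\[\gamma(b):=\frac{1}{\sqrt{1-\|b\|^2}},\quad
x(a,b):=\gamma(b)(a+b),\quad y(a,b):=\gamma(b)(a-b).\]
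These two vectors have inner product $1$, and their sum has direction $a$.
With $\beta:=\sqrt{(d-1)/(d+1)}$, the conditions $\|b\|\le\beta$ and
$\gamma(b)^2\le\frac{d+1}{2}$ are equivalent.
We define
\begin{align*}
&f_{ij}(\bm{b}):=(a_i-b_i)^T(a_j+b_j)-\sqrt{1-\|b_i\|^2}\sqrt{1-\|b_j\|^2},\\
&\mc{B}_\ba:=\{\bm{b}\in\R^{d\times N}:\|b_i\|\le\beta\ \text{for all}\ i,\
f_{ij}(\bm{b})\le0\ \text{for}\ i\ne j\},
\end{align*}
and we write $\bm{x}(\bm{b})$ for the tuple of the points $x(a_i,b_i)$.
Note that
\begin{equation}\label{meaning}
\gamma(b_i)\gamma(b_j)f_{ij}(\bm{b})=y(a_i,b_i)^Tx(a_j,b_j)-1.
\end{equation}
Let $\mc{T}$ be the cone of lower triangular $d\times d$ matrices with nonnegative
diagonal.
Our parameter domain and polytope space are
\[\mc{C}^\natural_\ba:=\R^d\times\mc{T}\times\mc{B}_\ba,\qquad
\mc{P}^\natural_\ba:=\{c+A\co\{\bm{x}(\bm{b})\}:(c,A,\bm{b})\in\mc{C}^\natural_\ba\}.\]
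Thus $(c,A,\bm{b})$ represents the points
\begin{equation}\label{vertices}
v_i:=c+A\,\frac{a_i+b_i}{\sqrt{1-\|b_i\|^2}},\qquad i=1,\ldots,N.
\end{equation}
We regard $\mc{C}^\natural_\ba$ as a subset of $\R^{dN+d(d+3)/2}$.

\section{The domain $\mc{C}^\natural_\ba$ and its interior}
\label{sec:domain}

Despite the bilinear term in $f_{ij}$, all constraints are convex.

\begin{theorem}\label{thm:convex}
The functions $f_{ij}$ are convex on $(\beta\B)^N$.
The set $\mc{B}_\ba$ is compact and convex with
$0\in\interior\mc{B}_\ba$, and $\mc{C}^\natural_\ba$ is closed and convex with nonempty
interior.
\end{theorem}

\begin{proof}
For $p,q>0$ we have $\sqrt{pq}=\min_{t>0}\frac12(t^2p+t^{-2}q)$. Hence
\[f_{ij}(\bm{b})=a_i^Ta_j+a_i^Tb_j-a_j^Tb_i
+\tfrac12\max_{t>0}\big(\|tb_i-t^{-1}b_j\|^2-t^2-t^{-2}\big),\]
which is a maximum of convex functions.
The other statements follow from continuity and $f_{ij}(0)=a_i^Ta_j-1<0$.
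\end{proof}

Degeneration can occur only on the boundary of the domain.

\begin{theorem}\label{thm:interior}
For $(c,A,\bm{b})\in\interior\mc{C}^\natural_\ba$ the configuration \eqref{vertices}
is nondegenerate.
\end{theorem}

\begin{proof}
There is $t>0$ with $(1+t)\bm{b}\in\mc{B}_\ba$, so by convexity
$f_{ij}(\bm{b})\le\frac{t}{1+t}f_{ij}(0)<0$ for $i\ne j$.
By \eqref{meaning}, the functional $y(a_i,b_i)^T$ equals $1$ at $x(a_i,b_i)$ and is
smaller at $x(a_j,b_j)$ for every $j\ne i$.
Hence $\bm{x}(\bm{b})$ is nondegenerate.
The matrix $A$ has positive diagonal and is therefore invertible.
\end{proof}

The next lemma is the source of the second order.

\begin{lemma}\label{lem:key}
If $(x,y)=(x(a,b),y(a,b))$ and $(x',y')=(x(a',b'),y(a',b'))$ are contact pairs of the
same $L\in\mc{K}^d$, then
\[\|b-b'\|\le\|a-a'\|\quad\text{and}\quad 1-y^Tx'\le\gamma(b)\gamma(b')\|a-a'\|^2.\]
\end{lemma}

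\begin{proof}
Write $\gamma=\gamma(b)$ and $\gamma'=\gamma(b')$.
We have $y^Tx'+y'^Tx=2\gamma\gamma'(a^Ta'-b^Tb')$.
Since $a$, $a'$, $(b,1/\gamma)$ and $(b',1/\gamma')$ are unit vectors, this gives
\[(1-y^Tx')+(1-y'^Tx)
=\gamma\gamma'\Big(\|a-a'\|^2-\|b-b'\|^2-\big(\tfrac1\gamma-\tfrac1{\gamma'}\big)^2\Big).\]
Both summands on the left are nonnegative, and both claims follow.
\end{proof}

Within a fixed frame, representations are unique even on the boundary.

\begin{corollary}
The map $\bm{b}\mapsto\co\{\bm{x}(\bm{b})\}$ is injective on $\mc{B}_\ba$.
\end{corollary}

\begin{proof}
By \eqref{meaning}, each $(x(a_i,b_i),y(a_i,b_i))$ is a contact pair of
$\co\{\bm{x}(\bm{b})\}$.
Apply Lemma \ref{lem:key} with $a=a'=a_i$.
\end{proof}

The vertex map is Lipschitz with a constant that does not depend on $\ba$.

\begin{lemma}\label{lem:lipschitz}
The map $x(a,\cdot)$ is $\Lambda$-Lipschitz on $\beta\B$ with
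$\Lambda:=3(\frac{d+1}{2})^{3/2}$.
\end{lemma}

\begin{proof}
Its derivative $\gamma I+\gamma^3(a+b)b^T$ has norm at most $3\gamma^3$.
\end{proof}

\section{Linear constraints}
\label{sec:linear}

We use Dudley's theorem \cite{Dudley}: for every convex body $D$ in the unit ball of
$\R^m$ and $\eta\in(0,1)$ there is a polytope with at most $C_m\eta^{-(m-1)/2}$ facets
that contains $D$ and has Hausdorff distance at most $\eta$ from it.

\begin{proposition}\label{prop:polytope}
Let $\eta:=\eps_\ba/(2\sqrt d\,\Lambda)$.
There is a polytope $\mc{Q}_\ba$ with
\[(1-\eta)\mc{B}_\ba\subset\mc{Q}_\ba\subset\mc{B}_\ba\]
that is defined by at most $C_dN^2\delta_\ba^{1-2d}$ linear inequalities, each of which
involves only two of the vectors $b_i$.
\end{proposition}

\begin{proof}
From $\delta_\ba\le2$ we get $\eta<1$.
For $i<j$ let $D_{ij}\subset\R^{2d}$ consist of all $(b_i,b_j)\in(\beta\B)^2$ with
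$f_{ij}\le0$ and $f_{ji}\le0$.
By Theorem \ref{thm:convex} this is a full-dimensional convex body, and it is
symmetric because $f_{ij}(-\bm{b})=f_{ji}(\bm{b})$.
By John's theorem, a linear image of $D_{ij}$ lies between the centered balls of radii
$1/(2d)$ and $1$.
Dudley's theorem with accuracy $\eta/(2d)$ thus gives a polytope between $D_{ij}$ and
$(1+\eta)D_{ij}$ with at most $C_d\eta^{-(2d-1)/2}$ facets.
Dividing it by $1+\eta$ yields $Q_{ij}$ with $(1-\eta)D_{ij}\subset Q_{ij}\subset D_{ij}$.
Set $\mc{Q}_\ba:=\{\bm{b}:(b_i,b_j)\in Q_{ij}\ \text{for all}\ i<j\}$.
\end{proof}

Since $N\ge c_d\delta_\ba^{1-d}$, the number of inequalities is at most $C_dN^5$.
We put
\[\mc{C}^\diamond_\ba:=\R^d\times\mc{T}\times\mc{Q}_\ba,\qquad
\mc{P}^\diamond_\ba:=\{c+A\co\{\bm{x}(\bm{b})\}:(c,A,\bm{b})\in\mc{C}^\diamond_\ba\}.\]
The polyhedron $\mc{C}^\diamond_\ba\subset\mc{C}^\natural_\ba$ has nonempty interior,
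and Theorem \ref{thm:interior} applies to each of its interior points.

\begin{lemma}\label{lem:closed}
If $\eps_\ba<1$, then $\mc{P}^\natural_\ba$ and $\mc{P}^\diamond_\ba$ are closed in
$\mc{K}^d$.
\end{lemma}

\begin{proof}
As $1-\beta\ge(1-\beta^2)/2=1/(d+1)$, the number $r:=1-\beta-\delta_\ba^2/2$ is positive.
Given $u\in S^{d-1}$, choose $i$ with $\|u-a_i\|\le\delta_\ba$.
Then $u^Tx(a_i,b_i)\ge\gamma(b_i)r\ge r$.
So the polytope represented by $(c,A,\bm{b})$ contains $c+rA\B$.
A convergent sequence of polytopes therefore has bounded parameters, and any
accumulation point of these represents the limit.
\end{proof}

\section{Results on projectors}
\label{sec:projectors}

We first project bodies from the class
\[\mc{L}:=\{L\in\mc{K}^d:d^{-1/2}\B\subset L\subset d^{1/2}\B\},\]
which is invariant under polarity.

\begin{lemma}\label{lem:contact}
For every $L\in\mc{L}$ there is a unique map $b_L:S^{d-1}\to\beta\B$ such that the
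contact pairs of $L$ are exactly the pairs $(x(a,b_L(a)),y(a,b_L(a)))$ with
$a\in S^{d-1}$.
\end{lemma}

\begin{proof}
A contact pair $(x,y)$ satisfies $\|x+y\|^2-\|x-y\|^2=4$.
For
\[a:=\frac{x+y}{\|x+y\|},\qquad b:=\frac{x-y}{\|x+y\|}\]
we thus have $\gamma(b)=\|x+y\|/2$, $x=x(a,b)$ and $y=y(a,b)$.
Moreover $4\gamma(b)^2=\|x\|^2+\|y\|^2+2\le2d+2$, so $\|b\|\le\beta$.
By Lemma \ref{lem:key}, $b$ is determined by $a$.

To see that every $a\in S^{d-1}$ occurs, let $x$ maximize $a^Tz/\sqrt{1+\|z\|^2}$ over
$z\in L$.
Then $a^Tx>0$, and the gradient of this function at $x$ is a positive multiple of
\[y:=\frac{1+\|x\|^2}{a^Tx}\,a-x.\]
Optimality gives $y^Tz\le y^Tx=1$ for all $z\in L$.
So $(x,y)$ is a contact pair, and $x+y$ has direction $a$.
\end{proof}

We obtain single-valued projectors
\[\pi^\natural_\ba(L):=(b_L(a_1),\ldots,b_L(a_N)),\qquad
\Pi^\natural_\ba(L):=\co\{\bm{x}(\pi^\natural_\ba(L))\}.\]

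\begin{proposition}\label{prop:relative}
For $L\in\mc{L}$ we have $\pi^\natural_\ba(L)\in\mc{B}_\ba$ and
\[(1-\eps_\ba)\sigma(L,u)\le\sigma(\Pi^\natural_\ba(L),u)\le\sigma(L,u)
\quad\text{for all}\ u\in\R^d.\]
\end{proposition}

\begin{proof}
Let $\bm{b}:=\pi^\natural_\ba(L)$.
Since $x(a_i,b_i)\in L$ and $y(a_i,b_i)\in L^\circ$ for all $i$, the upper bound holds,
and \eqref{meaning} gives $\bm{b}\in\mc{B}_\ba$.
For the lower bound we may assume $\sigma(L,u)=1$.
Then $u$ is the second component of a contact pair, so $u=y(a,b_L(a))$ for some $a$.
Choose $i$ with $\|a-a_i\|\le\delta_\ba$.
Lemma \ref{lem:key} yields $1-u^Tx(a_i,b_i)\le\frac{d+1}{2}\delta_\ba^2=\eps_\ba$.
\end{proof}

The affine frame reduces all bodies, of any dimension, to this class.

\begin{lemma}\label{lem:frame}
Every $K\in\mc{K}^d$ can be written as $K=c+AL$ with $c\in\R^d$, $A\in\mc{T}$ and
$L\in\mc{L}$, and then $\|K-c\|\le\frac{2d}{d+1}\|K\|$.
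\end{lemma}

\begin{proof}
For full-dimensional $K$, use the Cholesky factorization to write the ellipsoid in
John's theorem as $d^{-1/2}A\B$ with $A\in\mc{T}$, and put $L:=A^{-1}(K-c)$.
In general, write $K+\frac1k\B=c_k+A_kL_k$.
These sets contain $c_k+d^{-1/2}A_k\B$, so $(c_k,A_k,L_k)_k$ is bounded, and we pass to
the limit along a subsequence.
Finally, $-\frac1dL\subset L$ shows that $K$ contains $c-\frac1d(z-c)$ whenever it
contains $z$.
Hence $(1+\frac1d)\|z-c\|\le2\|K\|$.
\end{proof}

\section{Approximation and Galerkin sequences}
\label{sec:approximation}

We now prove the main result, which is to be compared with \eqref{old}.

\begin{theorem}\label{thm:main}
The set $\mc{C}^\natural_\ba$ is convex, the set $\mc{C}^\diamond_\ba$ is a polyhedron,
and the interiors of both are nonempty and represent only nondegenerate configurations.
For every $K\in\mc{K}^d$ the following statements hold.
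\begin{itemize}
\item[a)] There is $P\in\mc{P}^\natural_\ba$ with $P\subset K$ and
$\dist_H(K,P)\le d\,\delta_\ba^2\|K\|$.
\item[b)] There is $P\in\mc{P}^\diamond_\ba$ with $P\subset K$ and
$\dist_H(K,P)\le2d\,\delta_\ba^2\|K\|$.
\end{itemize}
\end{theorem}

\begin{proof}
The first sentence was proved in Sections \ref{sec:domain} and \ref{sec:linear}.
Write $K=c+AL$ as in Lemma \ref{lem:frame}.
If a polytope $P'$ satisfies
\begin{equation}\label{sandwich}
(1-\eps)\sigma(L,\cdot)\le\sigma(P',\cdot)\le\sigma(L,\cdot),
\end{equation}
then for $P:=c+AP'$ and $u\in S^{d-1}$ we have
\[0\le\sigma(K,u)-\sigma(P,u)\le\eps\,\sigma(L,A^Tu)=\eps\,\sigma(K-c,u)
\le\tfrac{2d}{d+1}\eps\|K\|.\]
By Proposition \ref{prop:relative} we may take $P'=\Pi^\natural_\ba(L)$ and
$\eps=\eps_\ba$, which gives a).

For b), let $\bm{b}:=(1-\eta)\pi^\natural_\ba(L)\in\mc{Q}_\ba$ with $\eta$ from
Proposition \ref{prop:polytope}.
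By Lemma \ref{lem:lipschitz}, for $u\in S^{d-1}$ we have
\[|\sigma(\co\{\bm{x}(\bm{b})\},u)-\sigma(\Pi^\natural_\ba(L),u)|
\le\Lambda\eta\le\tfrac12\eps_\ba\,\sigma(L,u).\]
Hence $P':=(1+\frac12\eps_\ba)^{-1}\co\{\bm{x}(\bm{b})\}$ satisfies \eqref{sandwich} with
$\eps=2\eps_\ba$.
The scalar factor can be absorbed in $A$, so $c+AP'\in\mc{P}^\diamond_\ba$.
\end{proof}

As in \cite{Rieger:V}, tuples $\ba_k$ of $N_k$ distinct unit vectors form a
\emph{Galerkin sequence} if $N_k$ increases and $\delta_{\ba_k}\to0$.
The sequence is \emph{nested} if each tuple extends the previous one.
In that case the polytopes constructed in part a) increase with $k$, because the
decomposition $K=c+AL$ does not depend on the directions.

\begin{corollary}\label{cor:optimal}
There is a nested Galerkin sequence with
\[\inf_{P\in\mc{P}^\diamond_{\ba_k}}\dist_H(K,P)\le C_dN_k^{-2/(d-1)}\|K\|
\quad\text{for all}\ K\in\mc{K}^d.\]
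The order is optimal: every polytope $P$ with at most $N$ vertices satisfies
$\dist_H(\B,P)\ge c_dN^{-2/(d-1)}$.
\end{corollary}

\begin{proof}
Extend $\{\ba_{k-1}\}$ to a maximal $2^{-k}$-separated set $\{\ba_k\}\subset S^{d-1}$.
Then $\delta_{\ba_k}\le2^{-k}$ and $N_k\le C_d2^{k(d-1)}$.
Discard repetitions and apply Theorem \ref{thm:main}.
The lower bound is classical.
If $\eps:=\dist_H(\B,P)\le1$, then for each $u\in S^{d-1}$ some vertex $v$ has
$u^Tv\ge1-\eps$ and $\|v\|\le1+\eps$, so $\|u-v\|^2\le5\eps$.
Thus $N$ balls of radius $\sqrt{5\eps}$ cover the sphere.
\end{proof}

\section{Lower bounds for linear parameterizations}
\label{sec:lower}

\subsection{The spaces $\mc{P}^\flat_\ba$}

Sampling the support function in fixed directions is known to give outer approximations
of first order only, by a result of Sonnevend discussed in \cite[Section 2.2]{Kamenev}.
We determine the exact constant in \eqref{old}, which is
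$\delta_\ba+O(\delta_\ba^3)$, and show that no other projector onto $\mc{P}^\flat_\ba$
has a better order.

\begin{theorem}\label{thm:flat}
Assume that $\theta:=2\arcsin(\delta_\ba/2)\le\pi/4$.
\begin{itemize}
\item[a)] The maximum of $\dist_H(K,P)$ over all $K\in\mc{K}^d$ with $\|K\|\le1$ and all
$P\in\Pi^\flat_\ba(K)$ equals $\tan\theta$.
\item[b)] There is $K\in\mc{K}^d$ with $\|K\|=1$ and $\dist_H(K,P)\ge\frac18\sin\theta$
for all $P\in\mc{P}^\flat_\ba$.
\end{itemize}
\end{theorem}

\begin{proof}
a) We have $(\cos\theta)\B\subset\co\{\ba\}\subset\B$.
The ray through $u\in S^{d-1}$ meets a facet of $\co\{\ba\}$, and the normal of this facet
makes an angle of at most $\theta$ with $u$ and with each of its vertices.
Summing over these vertices, we can write $u=\sum\lambda_ia_i$ with $\lambda_i\ge0$ and
$\sum\lambda_i\le1/\cos\theta$, where $a_i=t_iu+w_i$ with $t_i\ge0$ and $w_i\perp u$.
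Since $\sum\lambda_it_i=1$, the triangle inequality for the unit vectors
$(t_i,\|w_i\|)\in\R^2$ gives $\sum\lambda_i\|w_i\|\le\tan\theta$.
As $P\subset K\subset\B$, we obtain
\[\sigma(K,u)\le\sum\lambda_i\sigma(K,a_i)=\sum\lambda_i\sigma(P,a_i)
\le\sigma(P,u)+\tan\theta.\]

Now fix $u\in S^{d-1}$ whose angle $\phi_i$ with $a_i$ is at least $\theta$ for all $i$.
Let $D:=\B\cap u^\perp$ and $K_\tau:=\co(D\cup\{\tau u\})$.
For $\tau=\tan\theta$ we have $\sigma(D,a_i)=\sin\phi_i\ge\tau\cos\phi_i$.
So some $P\in\Pi^\flat_\ba(K_\tau)$ lies in $D$, and the bound is attained.

b) Take $K:=K_\tau$ with $\tau=\frac12\tan\theta$.
Distinguishing $\phi_i\le\pi/2$ and $\phi_i>\pi/2$, we find
\[\sigma(K,a_i)-\tau a_i^Tu\ge\sin\phi_i-\tau\cos\phi_i\ge\tfrac12\sin\theta.\]
Let $\bm{x}\in\mc{C}^\flat_\ba$ and $\eps:=\dist_H(K,\co\{\bm{x}\})$.
Choose $i$ with $u^Tx_i\ge\tau-\eps$, and a point $z=(1-\lambda)\tau u+\lambda w$ with
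$w\in D$, $\lambda\in[0,1]$ and $\|z-x_i\|\le\eps$.
Then $\frac\lambda2\sin\theta\le\lambda\tau\le2\eps$.
Since $x_i$ maximizes $a_i^T$ on $\co\{\bm{x}\}$, we also have
$a_i^Tz\ge\sigma(K,a_i)-2\eps$, and hence $\frac{1-\lambda}{2}\sin\theta\le2\eps$.
Adding the two estimates proves b).
\end{proof}

\subsection{Arbitrary convex sets of planar configurations}

In this subsection $d=2$ and $N\ge3$, and $\mc{C}\subset\R^{2\times N}$ is a nonempty set
of nondegenerate configurations that is closed under addition and positive scaling.
We will show that $\mc{C}$ leaves almost no freedom to slide vertices along nearly flat
boundary pieces, and then design a body whose corners cannot all be reached.

\medskip

The orientation of each triple of points is constant on the connected set $\mc{C}$.
We may thus label all configurations counterclockwise, extend the labels periodically
to $\Z$, and put $e_i(\bm{x}):=x_{i+1}-x_i$.
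As $\mc{C}$ is convex, the polar angles $\vartheta_i(\bm{x})\in\R$ of these edges can be
chosen continuously on $\mc{C}$, with $0<\vartheta_{i+1}-\vartheta_i<\pi$ and
$\vartheta_{i+N}=\vartheta_i+2\pi$.
Along a segment in $\mc{C}$, the vector $e_i$ runs through a segment that misses $0$,
so $\vartheta_i$ changes monotonically and by less than $\pi$.
Comparing with one fixed configuration, we find a set $\mc{I}$ of $3N$ consecutive
integers that contains every $i$ with $\vartheta_i(\bm{x})\in(-\pi,5\pi/4)$ for some
$\bm{x}\in\mc{C}$.

We call $i$ a \emph{lower edge} of $\bm{x}$ if $|\vartheta_i(\bm{x})|<\pi/2$.
The lower edges form the graph of a convex function $f_{\bm{x}}$.
Let $\ell_i(\bm{x})$ be the first coordinate $[e_i(\bm{x})]_1$ for lower edges and $0$
for all other $i$.
Let $q(\bm{x},\alpha)$ be the lower edge $i$ with $[x_i]_1\le\alpha<[x_{i+1}]_1$.

For $s\in[0,1]$ we call $\bm{x}\in\mc{C}$ \emph{$(s,\eta)$-flat} if $\co\{\bm{x}\}$ has
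Hausdorff distance at most $\eta$ from the segment joining $0$ and $(1,s)^T$.
Then $q(\bm{x},\alpha)$ is defined for $\alpha\in(\eta,1-\eta)$, and the functional
$\nu_s(p):=[p]_2-s[p]_1$ is bounded by $2\eta$ on $\co\{\bm{x}\}$.
By convexity,
\begin{equation}\label{variation}
\textstyle\sum_{i\in\mc{I}}|\nu_s(e_i(\bm{x}))|\le24\eta,
\end{equation}
and for $\zeta\ge2\eta$ the one-sided derivatives of $f_{\bm{x}}$ satisfy
\begin{equation}\label{slopes}
|f_{\bm{x}}'-s|\le8\eta/\zeta\quad\text{on}\ [\zeta,1-\zeta].
\end{equation}

When the slope increases, the vertices can essentially move only to the left.

\begin{lemma}\label{lem:order}
There is an absolute constant $C\ge1$ with the following property.
If $\bm{x}$ is $(s,\eta)$-flat, $\bm{x}'$ is $(s',\eta)$-flat and $D:=s'-s>0$, then
$q(\bm{x},\alpha)\le q(\bm{x}',\alpha')$ for all $\alpha,\alpha'\in(\eta,1-\eta)$ with
$\alpha'-\alpha\ge C\eta/D$.
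\end{lemma}

\begin{proof}
We may assume $r:=\eta/D\le1$. Note that $\eta\le r$.
For $\bm{z}\in\mc{C}$ let
\begin{align*}
g_j(\bm{z})&:=\nu_s(e_j(\bm{z}))&&\text{if}\ \vartheta_j(\bm{z})-\arctan s\in(0,\pi),\\
h_j(\bm{z})&:=-\nu_{s'}(e_j(\bm{z}))&&\text{if}\ \vartheta_j(\bm{z})-\arctan s'\in(-\pi,0),
\end{align*}
and let each be $0$ otherwise.
These functions are nonnegative and continuous, and they vanish for $j\notin\mc{I}$.
The function $t\mapsto g_j(\bm{x}'+t\bm{x})$ is piecewise affine with slopes $0$ and
$\nu_s(e_j(\bm{x}))$.
Moreover, the identity $\nu_s(e)=D[e]_1+\nu_{s'}(e)$ gives
\[|g_j(\bm{x}')-D\ell_j(\bm{x}')|\le|\nu_{s'}(e_j(\bm{x}'))|.\]
Indeed, this is immediate if both terms on the left are positive.
If only $g_j$ is, then $[e_j]_1\le0$, and if only $\ell_j$ is, then $\nu_s(e_j)\le0$.
The same reasoning applies to $h_j$ with the roles of $\bm{x}$ and $\bm{x}'$ exchanged.
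For $\bm{z}:=\bm{x}+\bm{x}'$, estimate \eqref{variation} now yields
\begin{equation}\label{gh}
\sum_j|g_j(\bm{z})-D\ell_j(\bm{x}')|\le48\eta,\qquad
\sum_j|h_j(\bm{z})-D\ell_j(\bm{x})|\le48\eta.
\end{equation}

We evaluate $g_j$, $h_j$ and $\vartheta_j$ at $\bm{z}$.
Where $g_j+h_j>0$, the ratio $g_j/h_j$ is nondecreasing in $j$: it is first $0$, then
$(\tan\vartheta_j-s)/(s'-\tan\vartheta_j)$, and then $\infty$.
So $g_jh_k\le h_jg_k$ for $j<k$, and summation over $j<i\le k$ gives
\[\textstyle\big(\sum_{j<i}g_j\big)\big(\sum_jh_j\big)
\le\big(\sum_{j<i}h_j\big)\big(\sum_jg_j\big).\]
Both polygons have horizontal width $1+O(\eta)$.
Dividing by $D^2$ and using \eqref{gh}, we obtain
$\sum_{j<i}\ell_j(\bm{x}')\le\sum_{j<i}\ell_j(\bm{x})+O(r)$ for all $i$.
For $i=q(\bm{x},\alpha)$ the right-hand side is at most $\alpha+O(r)$,
while $\sum_{j\le q(\bm{x}',\alpha')}\ell_j(\bm{x}')>\alpha'-\eta$.
If $C$ is large enough, this forces $i\le q(\bm{x}',\alpha')$.
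\end{proof}

Ratios of edge lengths are almost monotone.
Related ratio conditions govern sums of single-crossing functions \cite{Quah}.

\begin{lemma}\label{lem:ratio}
Let $i<j$ be lower edges of both $\bm{x},\bm{x}'\in\mc{C}$, with slopes within $\eta$
of $s$ in $\bm{x}$ and within $\eta$ of $s'$ in $\bm{x}'$, where $D:=s'-s\ge8\eta>0$.
Then $\rho_k:=\ell_k(\bm{x}')/\ell_k(\bm{x})$ satisfies
$\log\rho_j\ge\log\rho_i-16\eta/D$.
\end{lemma}

\begin{proof}
Each $k\in\{i,j\}$ is a lower edge of $\bm{x}+\rho_i^{-1}\bm{x}'\in\mc{C}$, with slope
within $\eta$ of $s+D\rho_k/(\rho_i+\rho_k)$.
Slopes of lower edges increase, so $\rho_j/(\rho_i+\rho_j)\ge\frac12-2\eta/D$.
Hence $\rho_i/\rho_j\le(D+4\eta)/(D-4\eta)\le1+16\eta/D$.
\end{proof}

Every finite subset of the line avoids all almost similar copies of some small pattern.

\begin{lemma}\label{lem:pattern}
Let $h\ge1$ be an integer and let $U\subset\R$ have $m\ge1$ elements.
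There is $X\subset\Z\cap[0,16^hm]$ with $\#X\le(2\log_2m+3)^h$ such that no map
$\psi:X\to U$ has all its difference quotients in an interval
$[\lambda,(1+\frac1{16}m^{-1/h})\lambda]$ with $\lambda>0$.
\end{lemma}

\begin{proof}
Let $B:=\lceil3m^{1/h}\rceil\le4m^{1/h}$ and $R_l:=(4B)^l$.
Call a map into $U$ admissible if its difference quotients lie in
$[\lambda,(1+\frac1{4B})\lambda]$ for some $\lambda>0$.
We construct sets $X_l\subset\Z\cap[0,R_l]$ with $0\in X_l$ and
$\#X_l\le(2\log_2m+3)^l$ such that $\co\psi(X_l)$ contains at least $(B/2)^l$ points of
$U$ for every admissible $\psi:X_l\to U$.
Since $(B/2)^h>m$, the set $X:=X_h$ then has the required properties.

Let $X_0:=\{0\}$, and assume that $X_l$ is given.
Put $\xi^*:=4(B-1)R_l+\max X_l$.
Call a pair $u<u'$ in $U$ sparse if $\#(U\cap[u,u'])<(B/2)^{l+1}$.
For such a pair let $\varphi$ be the affine map with $\varphi(0)=u$ and
$\varphi(\xi^*)=u'$.
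The cells
\[I_k:=[u,u']\cap\varphi\big([(4k-1)R_l,(4k+2)R_l]\big),\qquad k=0,\ldots,B-1,\]
are disjoint.
So more than half of the indices $k$ are light for the pair, meaning that
$\#(U\cap I_k)<(B/2)^l$.
For any family of sparse pairs, some index is therefore light for at least half of its
members.
There are fewer than $m^2$ pairs, so greedy selection gives a set $S$ of at most
$2\log_2m+3$ indices that contains $0$, $B-1$, and a light index for every sparse pair.
Set
\[X_{l+1}:=\textstyle\bigcup_{k\in S}(4kR_l+X_l).\]

Let $\psi:X_{l+1}\to U$ be admissible, and suppose that $(\psi(0),\psi(\xi^*))$ is sparse.
The slope $\mu$ of the associated map $\varphi$ is a difference quotient of $\psi$, so
$|\psi(\xi)-\varphi(\xi)|\le\mu\xi/(4B)\le\mu R_l$ on $X_{l+1}$.
Hence $\psi(4kR_l+X_l)\subset I_k$ for all $k\in S$.
By the property of $X_l$ no $k\in S$ is light, a contradiction.
\end{proof}

We can now show that, in the plane, the exponent in the rate $N^{-1}$ given by \eqref{old}
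is optimal among linear parameterizations.
The theorem covers every affine vertex map on a convex domain with nondegenerate
interior, since it applies to the image of the domain.

\begin{theorem}\label{thm:barrier}
For every $p>1$ there is $c(p)>0$ with the following property.
Let $\mc{X}\subset\R^{2\times N}$ be a convex set whose relative interior consists of
nondegenerate configurations.
Then there is $K\in\mc{K}^2$ with $\|K\|\le1$ and
\[\dist_H(K,\co\{\bm{x}\})\ge c(p)N^{-p}\quad\text{for all}\ \bm{x}\in\mc{X}.\]
\end{theorem}

\begin{proof}
By continuity it suffices to treat the set $\mc{C}$ of all positive multiples of
relative interior points of $\mc{X}$.
Fix an integer $h$ with $1+14/h\le p$, and let
\[T:=\lceil N^{1/h}\rceil,\quad\eps:=T^{-h-14},\quad M:=h+4,\quad\zeta:=1/(10M).\]
Implied constants depend only on $h$.
By the lower bound in Corollary \ref{cor:optimal} we may assume that $N$ is large in
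terms of $h$.
Suppose that every $K$ with $\|K\|\le2$ lies within $\eps$ of $\co\{\bm{x}\}$ for some
$\bm{x}\in\mc{C}$.
We derive a contradiction, which proves the theorem after scaling by $\frac12$.

\medskip

\emph{Step 1: a range of slopes that is served by few labels.}
For $s\in[0,1]$ and $k=1,\ldots,h+3$ let
\[Q_k(s):=\max\{q(\bm{x},k/M):\bm{x}\ \text{is $(s',\eps)$-flat for some}\ s'\in[0,s]\}
\in\mc{I}.\]
This is well-defined by our supposition, and nondecreasing in $s$ and $k$.
The function $G:=\sum_kQ_k$ increases by at most $3MN$ on $[0,1]$, so
\[\int_0^{1/2}\sum_{l=1}^{h+1}T^l\big(G(s+T^{-l})-G(s)\big)\,ds\le3(h+1)MN<\tfrac12T^{h+1}.\]
We can thus fix $s\in[0,\frac12]$ with
\begin{equation}\label{slow}
G(s+T^{-l})-G(s)<T^{h+1-l}\quad\text{for}\ l=1,\ldots,h+1.
\end{equation}
The integers $n_k:=Q_{k+1}(s)-Q_k(s)+1$, $k=1,\ldots,h+2$, satisfy
$1\le n_k\le3N<T^{h+1}$.
Hence there is $k\le h+1$ with $n_k\le Tn_{k+1}$.
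Choose $l\in\{1,\ldots,h+1\}$ with $T^{h+1-l}\le n_{k+1}<T^{h+2-l}$, and put
\[\Delta:=T^{-l},\qquad\alpha:=k/M,\qquad J:=\{Q_k(s),\ldots,Q_{k+2}(s)\}.\]
By \eqref{slow} we have $Q_{k+1}(s+\Delta)-Q_{k+1}(s)<n_{k+1}$. Therefore
\begin{equation}\label{window}
Q_{k+1}(s+\Delta)\le Q_{k+2}(s)\quad\text{and}\quad\#J\le n_k+n_{k+1}\le2T^{h+3}\Delta.
\end{equation}

\emph{Step 2: the body.}
Let $\bm{w}\in\mc{C}$ be $(s+\Delta/3,\eps)$-flat.
Let $U:=\{[w_i]_1:i\in J\}$ and $m:=\#U$, and take $X$ from Lemma \ref{lem:pattern}.
Since $m\le N$, we have $\#X\le T$ and $m^{-1/h}\ge1/T$.
With $R:=16^hm+1$ and $\omega:=4\zeta/(T^2R)$, the set
\[Y:=\{\alpha+4\zeta+\omega(nR+\xi):n=0,\ldots,T^2-1,\ \xi\in X\}
\subset[\alpha+4\zeta,\alpha+8\zeta]\]
consists of $T^2$ consecutive copies of $\omega X$.
It is $\omega$-separated, $\#Y\le T^3$, and \eqref{window} gives $\omega\Delta\ge T^{-h-6}$.
Let $K$ be the convex hull of the graph of
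\[f(t):=(s+2\Delta/3)t+\Delta T^{-5}\sum_{y\in Y}|t-y|,\qquad t\in[0,1].\]
Then $\|K\|\le2$, so there is $\bm{x}\in\mc{C}$ with $\dist_H(K,\co\{\bm{x}\})\le\eps$.
This configuration is $(s+2\Delta/3,\eta)$-flat with $\eta:=2\Delta T^{-2}\ge2\eps$.

By \eqref{slopes}, $f_{\bm{x}}$ is $2$-Lipschitz on $[\zeta,1-\zeta]$, as is $f$.
Hence $|f-f_{\bm{x}}|\le3\eps$ on $[2\zeta,1-2\zeta]$.
For $y\in Y$ and $\tau:=\omega T^{-2}$ we have
\[f(y+\tau)-2f(y)+f(y-\tau)\ge2\Delta T^{-5}\tau\ge2T^{-h-13}>12\eps,\]
so $f_{\bm{x}}$ is not affine on $[y-\tau,y+\tau]$.
Thus $\bm{x}$ has a lower edge $i(y)$ with
\begin{equation}\label{corner}
|[x_{i(y)}]_1-y|<\omega T^{-2}.
\end{equation}

\emph{Step 3: comparison of $\bm{x}$ with $\bm{w}$.}
Let $i_0,i_1,i_2$ be the values of $q(\bm{x},\cdot)$ at $\alpha+2\zeta$, $\alpha+3\zeta$,
$\alpha+9\zeta$, and let $i_3,i_4$ be the values of $q(\bm{w},\cdot)$ at $\alpha+21\zeta$,
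$\alpha+22\zeta$.
As $\eta/\Delta=2T^{-2}$, Lemma \ref{lem:order} applies whenever the slopes differ by at
least $\Delta/3$ and the abscissas by at least $\zeta$.
We apply it to $\bm{x}$, $\bm{w}$, an $(s+\Delta,\eps)$-flat configuration, and the
configurations attaining $Q_k(s)$ and $Q_{k+2}(s)$.
Together with \eqref{window} this gives
\begin{align*}
\max\{Q_k(s),q(\bm{w},\alpha)\}&\le i_0\le i_1\le i_2\le Q_{k+1}(s+\Delta)\\
&\le Q_{k+2}(s)\le i_3\le i_4\le q(\bm{x},\alpha+23\zeta).
\end{align*}
Here $\zeta\le\alpha$ and $\alpha+23\zeta\le1-\zeta$.
So every $i\in[i_0,i_4]$ is a lower edge of both $\bm{w}$ and $\bm{x}$, and its slopes
obey \eqref{slopes}.
By Lemma \ref{lem:ratio}, the ratios $\rho_i:=\ell_i(\bm{x})/\ell_i(\bm{w})$ satisfy
\begin{equation}\label{monotone}
\log\rho_j\ge\log\rho_i-O(T^{-2})\quad\text{for}\ i_0\le i\le j\le i_4.
\end{equation}
We have $\sum_{i=i_0}^{i_1}\ell_i(\bm{x})\ge\zeta$ and
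$\sum_{i=i_3}^{i_4}\ell_i(\bm{w})\ge\zeta$, and both polygons have horizontal width at
most $2$.
Hence $\rho_i\ge\zeta/2$ for some $i\in[i_0,i_1]$, and $\rho_i\le2/\zeta$ for some
$i\in[i_3,i_4]$.
By \eqref{monotone}, $\log\rho_i=O(1)$ on $[i_1,i_2]$, and there it differs by
$O(T^{-2})$ from the nondecreasing sequence $\max_{i_1\le j\le i}\log\rho_j$.

By \eqref{corner}, the indices $i(y)$ increase strictly with $y$ and lie in $[i_1,i_2]$,
hence in $J$.
The $T^2$ copies of $\omega X$ in $Y$ thus span disjoint subintervals of $[i_1,i_2]$.
On at least one of them, say the $n$th, $\log\rho_i$ has oscillation $O(T^{-2})$, so that
$\rho_i=\rho\,(1+O(T^{-2}))$ for some $\rho>0$.
Define $\psi:X\to U$ by $\psi(\xi):=[w_{i(y)}]_1$, where
$y=\alpha+4\zeta+\omega(nR+\xi)$.
For $\xi<\xi'$ with corresponding points $y<y'$, estimate \eqref{corner} yields
\[\psi(\xi')-\psi(\xi)=\sum_{i(y)\le i<i(y')}\frac{\ell_i(\bm{x})}{\rho_i}
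=\frac{\omega}{\rho}(\xi'-\xi)\big(1+O(T^{-2})\big).\]
Since $m^{-1/h}\ge1/T$ and $T$ is large, this contradicts the choice of $X$.
\end{proof}

\section{Global optimization in $\mc{K}^d$}
\label{sec:optimization}

We return to the model problem from \cite[Section 8]{Rieger:V}.
Let $\hat K\in\mc{K}^d$, and on $\{K\in\mc{K}^d:K\subset\hat K\}$ let $\Phi$ be continuous
and $\Psi_1,\ldots,\Psi_m$ be $\ell$-Lipschitz real functions.
We minimize $\Phi$ over the compact set
\[\mc{M}:=\{K\in\mc{K}^d:K\subset\hat K,\ \Psi_j(K)\le0\ \text{for all}\ j\},\]
which we assume to be nonempty.
For a Galerkin sequence with $\eps_{\ba_k}<1$ we put $r_k:=2d\,\delta_{\ba_k}^2\|\hat K\|$ and
\[\mc{M}_k:=\{P\in\mc{P}^\diamond_{\ba_k}:P\subset\hat K,\
\Psi_j(P)\le\ell r_k\ \text{for all}\ j\}.\]
The constraints are relaxed by $O(\delta_{\ba_k}^2)$, compared with $O(\delta_{\ba_k})$ in
\cite{Rieger:V}, and the compactness argument used there still applies.

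\begin{theorem}
The sets $\mc{M}_k$ are nonempty and compact.
Let $\Phi_k:\mc{M}_k\to\R$ be lower semicontinuous with
$\tau_k:=\sup_{\mc{M}_k}|\Phi-\Phi_k|\to0$, and let $P_k$ minimize $\Phi_k$.
\begin{itemize}
\item[a)] The distance from $P_k$ to the set of minimizers of $\Phi$ on $\mc{M}$ tends to $0$.
\item[b)] If $\Phi$ is $\ell'$-Lipschitz, then
$\Phi(P_k)\le\min_{\mc{M}}\Phi+2d\ell'\delta_{\ba_k}^2\|\hat K\|+2\tau_k$.
\end{itemize}
\end{theorem}

\begin{proof}
Compactness follows from Lemma \ref{lem:closed} and Blaschke's theorem.
Let $K^*$ minimize $\Phi$ on $\mc{M}$.
Theorem \ref{thm:main} provides $P_k^*\in\mc{P}^\diamond_{\ba_k}$ with $P_k^*\subset K^*$ and
$\dist_H(P_k^*,K^*)\le r_k$.
Then $P_k^*\in\mc{M}_k$, so $\Phi(P_k)\le\Phi(P_k^*)+2\tau_k$, which gives b).
Every subsequence of $(P_k)_k$ has an accumulation point $K$.
Since $r_k\to0$, we have $K\in\mc{M}$, and the last inequality gives $\Phi(K)\le\Phi(K^*)$.
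This proves a).
\end{proof}

\end{document}
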